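# AN AREA PROOF OF CONVERGENCE FOR JOINTLY CONSTRAINED BICONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

This paper gives a short convergence proof for the branch-and-bound algorithm of Al-Khayyal and Falk, which minimizes $f(x)+x^Ty+g(y)$ over a nonempty closed subset of a compact box. We assume only that $f+g$ is finite and lower semicontinuous on the feasible set. The error in the convex envelope of a product is the area of a rectangle, and branching removes at least that much area, so the errors along a branch are summable. Hence both bounds converge to the optimal value, every positive tolerance is met in finitely many stages, and every accumulation point of the incumbents, or of the subproblem solutions along any one branch, is a global solution. The original argument also takes in subproblem solutions that do not lie along one branch. We show that the conclusion for these is true with one product and can fail with two.

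*Key words.* Bilinear programming, biconvex functions, branch and bound, convex envelopes, global convergence.

**Introduction.** A basic model of nonconvex optimization is the jointly constrained biconvex program

$$
\begin{aligned}
&\text{minimize} && \phi(x,y)=f(x)+x^Ty+g(y)\\
&\text{subject to} && (x,y)\in S\cap\Omega,
\end{aligned}\tag{1}
$$

where $x,y\in\mathbb R^n$, the set $\Omega$ is a box, and $f$, $g$ and $S$ are convex.

Falk and Soland [4] treated separable nonconvex programs by combining convex envelopes with the subdivision of boxes. McCormick [7] gave linear underestimators for a product. Al-Khayyal and Falk [1] identified the resulting bound as the convex envelope and built on it an algorithm for (1). Their convergence proof combines nested subsequences with an equicontinuity argument. Huber, König and Tomamichel [6] carried the algorithm over to semidefinite constraints, referring to [1] for convergence.

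The shortest earlier argument known to us is the one used for rectangular subdivisions by Horst and Tuy [5] and Tuy [11]. Sherali and Alameddine [8] and Sherali and Tuncbilek [9] reason similarly for other relaxations. One takes an infinite branch, extracts a subsequence with a constant branching index, and extracts again so that the points and boxes converge. One then shows that the limit point lies on the boundary of the limit rectangle, and passes to the limit in the relaxation.

In this paper we keep the first of these steps and replace the others by one telescoping inequality between areas, (5) below. No limiting box or limiting relaxation appears, and the inequality gives more than convergence: the errors along a branch have an explicitly bounded sum. Volumes have been used before to analyze longest-edge bisection [3] and to choose branching points [10], but we have not found (5) in the literature.

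The convergence result of [1] is not displayed as a theorem, so we specify its content. It asserts convergence of the bounds, finite termination at any positive tolerance, and optimality of limits of subproblem solutions. For the last assertion, [1] starts from an arbitrary convergent subsequence and assumes that its boxes are nested. Theorem 2 proves all three assertions, the last for nested boxes. Without nesting, the last assertion is false in general, as Example 1 shows. We close with a bound on the number of stages and two variations of the branching rule.

**The problem.** We study (1) under the following assumptions:

(a) $\Omega$ is a compact box in $\mathbb R^{2n}$;

(b) $S$ is closed and meets $\Omega$; and

(c) $f(x)+g(y)$ is finite and lower semicontinuous on $S\cap\Omega$.

These cover the setting of [1], where $\phi$ is taken to be continuous. Convexity makes the subproblems tractable but is not needed for convergence. We write $z=(x,y)$ and denote the optimal value by $v^*$.

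A separate result of [1], not used below, is that a continuous biconcave function on a nonempty compact set has a minimizer on the boundary. This can be seen directly. Through any minimizer draw the longest segment in the set parallel to the $x_1$-axis, possibly a single point. Its ends are boundary points, and by concavity one of them is a minimizer.

**The algorithm.** Write a box as $B=B_1\times\cdots\times B_n$, where $B_i=[l_i,L_i]\times[m_i,M_i]$ lies in the $(x_i,y_i)$-plane. A point $z\in B$ divides $B_i$ into four *quarters*. Let $Q_i^-$ be the lower left quarter and $Q_i^+$ the upper right one (Figure 1).

```
 M_i +---------+------------+
     |         |    Q_i^+   |
 y_i +---------o------------+
     |  Q_i^-  |            |
 m_i +---------+------------+
    l_i       x_i          L_i
```

FIGURE 1. The quarters of $B_i$.

With $|\cdot|$ denoting area, put

$$
e_i(B,z)=\min\{|Q_i^-|,|Q_i^+|\}=\min\{(x_i-l_i)(y_i-m_i),\ (L_i-x_i)(M_i-y_i)\}. \tag{2}
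$$

The following is the envelope formula of [1], written in terms of areas. It serves only to identify the algorithm below with the original one, and we include a proof for completeness.

THEOREM 1. *The convex envelope of $x^Ty$ over $B$ is $\theta(z)=x^Ty-\sum_i e_i(B,z)$.*

PROOF. The functions $h_i^\pm=x_iy_i-|Q_i^\pm|$ are affine, so $\theta=\sum_i\max\{h_i^-,h_i^+\}$ is a convex underestimator of $x^Ty$.

The diagonal from $(l_i,M_i)$ to $(L_i,m_i)$ cuts $B_i$ into two triangles. The product $x_iy_i$ equals $h_i^-$ at the vertices of the lower triangle, and $h_i^+$ at those of the upper. Given $z$, choose for each $i$ a triangle $T_i$ containing $(x_i,y_i)$, with its affine function $h_i$. Any convex underestimator of $x^Ty$ is at most $\sum_i h_i$ at the vertices of $T_1\times\cdots\times T_n$. It is therefore at most $\sum_i h_i(z)\le\theta(z)$ at $z$. ∎

The subproblem for a box $B$ is thus to minimize

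$$
\psi_B(z)=\phi(z)-\sum_{i=1}^n e_i(B,z)
$$

over $S\cap B$. The algorithm keeps a list of *open* boxes, initially $\Omega$ alone, each with a solution of its subproblem. Stage $k$ has three steps.

1. Select an open box $B^k$ whose subproblem has the least value. Call this value $v^k$ and the solution $z^k$. The *gap* is $\Delta^k=\phi(z^k)-v^k=\sum_i e_i(B^k,z^k)$.
2. Let the *incumbent* $w^k$ be the best feasible point found so far, the candidates including $z^1,\dots,z^k$. Put $V^k=\phi(w^k)$, and stop if $V^k=v^k$.
3. Choose $I$ to maximize $e_I(B^k,z^k)$. Replace $B^k$ by its four *children*, obtained by replacing $B_I^k$ with each of its quarters at $z^k$.

Ties may be broken arbitrarily. Each child contains $z^k$, so every subproblem is feasible and has a solution by (a)–(c). A box whose value is at least $V^k$ will never be split. Discarding it, as is done in [1], therefore changes nothing, and we keep it on the list.

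The open boxes cover $\Omega$, and $\psi_B\le\phi$ on $B$. Consequently

$$
v^k\le v^*\le V^k\le\phi(z^k)=v^k+\Delta^k. \tag{3}
$$

Shrinking a box cannot increase (2), so $v^k$ is nondecreasing. Clearly $V^k$ is nonincreasing.

**Convergence proof.** A *branch* is a sequence of boxes that starts at $\Omega$, each box being a child of the one before. Define

$$
a(B)=|B_1|+\cdots+|B_n|.
$$

THEOREM 2. *Assume* (a)–(c). *Either the algorithm stops with a global solution as its incumbent, or it generates an infinite branch. In the second case the following hold.*

(i) *Along every infinite branch $B^{k_1}\supset B^{k_2}\supset\cdots$,*

$$
\sum_{j=1}^\infty\Delta^{k_j}\le n\,a(\Omega), \tag{4}
$$

*and every accumulation point of $\{z^{k_j}\}$ is a global solution.*

(ii) *$v^k\uparrow v^*$ and $V^k\downarrow v^*$, and every accumulation point of $\{w^k\}$ is a global solution.*

(iii) *For every $\epsilon>0$ some stage has $\Delta^k<\epsilon$, and then $\phi(z^k)<v^*+\epsilon$.*

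PROOF. If the algorithm stops, then $V^k=v^*$ by (3). Otherwise $\Omega$ has infinitely many descendants, and passing repeatedly to a child with infinitely many descendants gives an infinite branch.

A child $B'$ of $B^k$ keeps only one quarter of $B_I^k$, so it loses at least one of $Q_I^-$ and $Q_I^+$. Its other rectangles are unchanged. Hence

$$
a(B^k)-a(B')\ \ge\ e_I(B^k,z^k)\ \ge\ \Delta^k/n. \tag{5}
$$

Summing (5) along any infinite branch gives (4). Thus $\Delta^{k_j}\to0$, which with (3) proves (iii). By (3) again, $v^{k_j}$, $V^{k_j}$ and $\phi(z^{k_j})$ all tend to $v^*$. The monotone sequences $v^k$ and $V^k$ therefore tend to $v^*$ as well. Finally, $S\cap\Omega$ is closed and $\phi$ is lower semicontinuous on it, so feasible points whose values tend to $v^*$ can accumulate only at global solutions. ∎

At each branching $e_I>0$, so the cuts pass through the interior of $B_I^k$. A box of the tree thus contains another only if it is an ancestor of it. Every infinite nested sequence of selected boxes therefore lies along a branch and is covered by (i). Part (i) also shows that in an infinite run $\{z^k\}$ has a global solution among its accumulation points. In particular, if $\{z^k\}$ converges, its limit is a global solution.

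For $n=1$, *every* accumulation point of $\{z^k\}$ is a global solution. Indeed, stage $k$ lowers the sum of the squared areas of the open boxes by at least $2|Q_1^-||Q_1^+|\ge2(\Delta^k)^2$. Hence $\Delta^k\to0$, and (3) gives $\phi(z^k)\to v^*$.

For $n=2$ this can fail, even with continuous convex data and however ties are broken. The example below uses a convex function whose partial minimizers oscillate. For related pathologies of convex functions, see Bolte and Pauwels [2]. The example is not needed for Theorem 2.

EXAMPLE 1. Let $\Omega_1=[0,1]\times[-1,0]$, $\Omega_2=[0,1]^2$, $S=\{y_1=-x_1,\ y_2=x_2\}$ and $g=0$. Write $x=(t,s)$ and put

$$
\sigma(t)=\tfrac12\sin^2(\pi\log_2t),\qquad f(t,s)=t^2+\eta t^2\bigl(s-\sigma(t)\bigr)^2\quad(t>0),
$$

with $f(0,s)=0$. Since $\sigma$, $t\sigma'$ and $t^2\sigma''$ are bounded, the Hessian of $f$ on $(0,1]\times[0,1]$ is

$$
\begin{pmatrix}2+O(\eta)&O(\eta t)\\ O(\eta t)&2\eta t^2\end{pmatrix},
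$$

with absolute implied constants. Its determinant is $4\eta t^2(1+O(\eta))$. Fix $\eta>0$ small enough that this matrix is positive definite throughout. Then $f$, being continuous, is convex on $[0,1]^2$. On the feasible set $\phi=\eta t^2(s-\sigma(t))^2+s^2$, the first term being read as $0$ at $t=0$. So $v^*=0$.

For $0\le\alpha<\beta\le1$, let $B(\alpha,\beta)$ be the box with rectangles $[\alpha,\beta]\times[-\beta,-\alpha]$ and $[0,1]^2$. On its feasible part, (2) gives

$$
\psi_{B(\alpha,\beta)}=\eta t^2\bigl(s-\sigma(t)\bigr)^2+\max\{0,2s-1\}-(t-\alpha)(\beta-t).
$$

Since $0\le\sigma\le\frac12$, the unique minimizer is $t=(\alpha+\beta)/2$, $s=\sigma(t)$. The minimum is $-(\beta-\alpha)^2/4<0$.

For $B(0,2^{-j})$ the minimizer has $s=0$, so $e_2=0<e_1$. When this box is selected, its first rectangle is split, and its children include $B(0,2^{-j-1})$ and $B(2^{-j-1},2^{-j})$. As $\Omega=B(0,1)$, some box $B(0,2^{-j})$ is open at every stage. Thus $v^k<0$ for all $k$, and the algorithm never stops.

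By Theorem 2, $v^k\to0$, so every open box of negative value is eventually selected. By induction, all the boxes $B(2^{-j-1},2^{-j})$ are selected. Their solutions have

$$
t=3\cdot2^{-j-2},\qquad s=c:=\tfrac12\sin^2(\pi\log_23)>0.
$$

Hence $\{z^k\}$ accumulates at the point $x=y=(0,c)$, where $\phi=c^2>v^*$.

These boxes leave the branch $\{B(0,2^{-j})\}$ one after another, and none contains another. The reduction to nested boxes in [1] is therefore not always possible, and the restriction to a branch in Theorem 2(i) cannot be removed.

**Computational considerations.** In practice one also stops as soon as $\Delta^k<\epsilon$. The same areas then bound the work by $O(\epsilon^{-n})$ stages as $\epsilon\to0$, for fixed $n$ and $\Omega$.

THEOREM 3. *Assume* (a)–(c). *If the algorithm is also stopped when $\Delta^k<\epsilon$, where $\epsilon>0$, then the number $N$ of branchings satisfies*

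$$
3N+1\le\prod_{i=1}^n\max\{1,\ 2n|\Omega_i|/\epsilon\}.
$$

PROOF. Put $\delta=\epsilon/n$. Give a rectangle $R$ the weight $\max\{1,2|R|/\delta-1\}$, and give a box the product of the weights of its rectangles.

At a branching, $Q_I^-$ and $Q_I^+$ both have area at least $\delta$. The areas of the other two quarters have product $|Q_I^-||Q_I^+|$, so one of them is also at least $\delta$. Three quarters $R$ therefore have weight $2|R|/\delta-1$, and the fourth has weight at most $2|R|/\delta+1$. The four weights sum to at most $2|B_I^k|/\delta-2$, which is less than the weight of $B_I^k$.

The total weight of the open boxes thus never exceeds the weight of $\Omega$. After $N$ branchings there are $3N+1$ open boxes, each of weight at least $1$. ∎

**Extensions.** Theorem 2 survives two changes in the branching rule. First, one may cut $B_I^k$ in two, at $x_I^k$ alone or at $y_I^k$ alone. Each half still loses one of $Q_I^-$ and $Q_I^+$, so (5) is unchanged. Second, for a fixed $\rho\in(0,1/n]$, one may branch on any index with $e_I\ge\rho\Delta^k$. The proof then applies with $1/\rho$ in place of $n$ in (4) and (5).
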